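\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{problem}[theorem]{\textbf{Problem}}
\newtheorem{definition}[theorem]{\textbf{Definition}}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\goal}{\mathrm{goal}}
\newcommand{\safe}{\mathrm{safe}}
\newcommand{\SEL}{\texttt{SEL}}
\newcommand{\TRAIN}{\texttt{TRAIN}}
\newcommand{\FIND}{\texttt{FIND}}
\newcommand{\VISIT}{\texttt{VISIT}}

\title{\LARGE \bf Trading Memory for Samples in Provably Safe Meta Reinforcement Learning: A Solved-Task Approach}
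\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-learner can store a model of the dynamics and solve new tasks without further data, or store nothing and learn each task from scratch. In this paper, we study what lies between these extremes. We consider systems of fixed dimensions, with $n$ states, $m$ inputs, and an unknown Lipschitz term with $p\le n$ components that can be sampled anywhere under Gaussian noise. Given any reach-avoid task, the learner must return, with high probability, a controller that stays safe forever and reaches the goal from every state where this is possible with margin $\rho$. For $2\le p\le m+2$, learning from scratch takes about $\rho^{-(n+m+2)}$ samples in the worst case. We prove that remembering how $K$ suitable tasks were solved, which takes $\tilde O(K\rho^{-n})$ bits, divides this bound by $K$ for \emph{every} unseen task. We also prove that no use of that much memory gives a better exponent, until $K$ reaches about $\rho^{-\min\{m,p\}}$ and samples become unnecessary. For $p>m+2$ we obtain a weaker polynomial saving, which we do not show to be optimal. Choosing the $K$ tasks requires an exhaustive offline search with access to the true dynamics. An online variant needs neither, and exceeds the sample bound on fewer than $K$ tasks of any polynomially long sequence. The savings concern samples and not computation.
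\end{abstract}

\section{INTRODUCTION}
Meta reinforcement learning (meta-RL) spends effort offline so that a task revealed later can be learned from little new data~\cite{finn}. It therefore offers an exchange between two resources: what the agent carries over from training, and what it must still observe at runtime. In safety-critical control, one wants this exchange to hold for every task that may arrive.

Sun, Fatnassi, Santa Cruz, and Shoukry~\cite{source} proposed a meta-RL framework that is safe for all reach-avoid tasks. They learn the model error, build a finite abstraction, and attach a local neural network (NN) to each transition. A selection algorithm composes these networks once the task is known; see~\cite{ltl} for temporal logic tasks. Because the full collection is large, \cite[Sec.~VII]{source} keeps only the networks used by a few training tasks and learns the missing ones at runtime. This leaves two questions open: (i) \emph{how fast can the cost of an unseen task fall as more solved tasks are kept}, and (ii) \emph{are solved tasks the right thing to keep?}

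In this paper, we measure what is kept by its length $S$ in bits, and the cost of a task by the number $T$ of new samples of the dynamics. The system has $n$ states, $m$ inputs, and an unknown Lipschitz term with $p$ components. Samples may be taken at any state and input, and tasks must be solved up to a margin $\rho$. For noisy samples and $2\le p\le m+2$, we show that the optimal worst-case trade-off is
\begin{equation}\label{eq:law}
S\cdot T=\rho^{-(2n+m+2)+o(1)}
\end{equation}
whenever $S=\rho^{-(n+\sigma)}$ with $0<\sigma<\min\{m,p\}$. For $\sigma>\min\{m,p\}$, no samples are needed. The optimum is attained by a memory that holds records of solved tasks and no sampled values.

For example, take all Lipschitz systems with the dimensions of the wheeled robot in~\cite{source}, so that $n=p=3$ and $m=1$. A full model takes about $\rho^{-4}$ bits, and learning one task from scratch takes about $\rho^{-6}$ samples. By~\eqref{eq:law}, about $\rho^{-3.5}$ bits and $\rho^{-5.5}$ samples suffice for every task. In contrast, a learner that stores samples and reasons only from their values saves at most a constant factor until it holds a constant fraction of a full model (Proposition~\ref{prop:list}).

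Earlier work on transfer mostly concerns the zero-shot case $T=0$. Reward-free exploration collects enough data to plan for every reward~\cite{jin}, and sufficiently general zero-shot agents must encode a model~\cite{richens}. The works~\cite{okb,cho} seek small sets of policies that cover a family of tasks. We are not aware of an earlier law relating stored bits to runtime samples for safe control.

The closest results come from data structures. Larsen and Williams~\cite{lw} speed up Boolean matrix-vector products by recording the queries that were expensive. Chakraborty, Kamma, and Larsen~\cite{ckl} sharpened this idea and proved a matching lower bound on the product of stored bits and matrix probes. Our training rule is their idea, and our lower bound uses an encoding argument in the style of~\cite{yao,ckl}. Three difficulties are new here. A failed input excludes only some values of a continuous unknown. Safety is a fixed point, so inputs that succeed may later fail. Finally, samples are noisy. To handle these we also borrow multiscale search from Lipschitz bandits~\cite{zoom} and subsampling of witnesses from~\cite{seidel}. Our notion of solving a task up to a margin follows robust completeness~\cite{liu}.

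\section{PROBLEM FORMULATION}
\subsection{Notation}
We write $\|\cdot\|$ for the maximum norm, $\B_a$ for its closed ball of radius $a$ about the origin, $\oplus$ for the Minkowski sum, and $a_+=\max\{a,0\}$. The dimensions $n,m,p$ and a Lipschitz constant $L\ge1$ are fixed, and the positive constants $c,C$ may depend on them. The margin $\rho>0$ is assumed sufficiently small. The notation $\tilde O$ hides a fixed power of $\log(1/\rho)$.

\subsection{Dynamical Model and Samples}
Let $\X=[0,1)^n$, $\U=[0,1)^m$, and $1\le p\le n$. The system is
\begin{equation}\label{eq:dyn}
x^{(k+1)}=f\big(x^{(k)},g(x^{(k)},u^{(k)})\big)+w^{(k)},\quad w^{(k)}\in\D .
\end{equation}
The map $f:\X\times[0,1)^p\to\mathbb{R}^n$ and the nonempty compact set $\D$ are known. The map $g:\X\times\U\to[0,1)^p$ is deterministic and unknown. Both $f$ and $g$ are $L$-Lipschitz.

After rescaling $g$, the model $f_0(x,u)+g_0(x,u)$ of~\cite{source} is the case $p=n$ and $\D=\{0\}$. An unknown error that enters through the input channel gives $p=m$. An Euler-discretized quadrotor with an unknown force and torque has $p=6$ and $m=4$.

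A \emph{sample} at a chosen pair $(x,u)$ comes from a simulator or a test rig. It is either exact, returning $g(x,u)$, or noisy, returning $g(x,u)$ plus an independent standard Gaussian vector. We put $\nu=0$ for exact samples and $\nu=2$ for noisy ones. Safety is required of the returned controller and not of the sampling.

\subsection{Task and Specification}
A task consists of an arbitrary goal $\X_\goal\subseteq\X$, an arbitrary obstacle set $\mathcal O\subseteq\X$, and a horizon $H$. A trajectory satisfies $\phi_{\rm safety}$ if it stays in $\X\setminus\mathcal O$ forever. It satisfies $\phi_{\rm liveness}$ if $x^{(k)}\in\X_\goal$ for some $0\le k\le H$.

An initial state is \emph{$\rho$-winning} if some history-dependent controller, which may depend on $g$, ensures the following for all disturbances in $\D\oplus\B_\rho$:
\begin{align*}
&x^{(k)}\oplus\B_\rho\subseteq\X\setminus\mathcal O&&\text{for all }k,\\
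&x^{(k)}\oplus\B_\rho\subseteq\X_\goal&&\text{for some }k\le H .
\end{align*}

\begin{definition}
A \emph{solution} of a task is a set $\X_\init$ and a controller $\Psi:\X\to\U$ with two properties. Every trajectory of~\eqref{eq:dyn} from $\X_\init$ under $\Psi$ satisfies $\phi_{\rm safety}\wedge\phi_{\rm liveness}$, and $\X_\init$ contains every $\rho$-winning state.
\end{definition}

\subsection{Main Problem}
\begin{definition}
An \emph{$(S,T)$ meta-learner} is a pair of algorithms that know $f$, $\D$, and $\rho$, and may share random bits. The algorithm $\TRAIN$ has unrestricted access to $g$ and outputs a memory of $S$ bits. The algorithm $\SEL$ receives this memory and a task, and takes at most $T$ adaptively chosen samples. For every $g$ and every task, it returns a solution with probability at least $2/3$.
\end{definition}

The memory may hold NN weights, a learned model, a controller library, or anything else. Computation is not restricted.

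\begin{problem}\label{prob:main}
Given $S$, find the least $T$ such that an $(S,T)$ meta-learner exists for every $f$ and $\D$.
\end{problem}

\section{FRAMEWORK}
As in~\cite{source}, our selection algorithm works on a grid. It first removes unsafe cells and then works backward from the goal. Each step asks for an input that takes a given cell into a given set of cells. The local controllers are constant inputs, that is, NNs with only a bias.

The inputs are always tried in the same order. An answer therefore says that one input works and also that all earlier inputs fail. The framework rests on three consequences:
\begin{itemize}
\item All answers given while solving a task fit in a record with polylogarithmically many bits per cell.
\item Replaying a record recovers all of its failures without samples. The selection algorithm uses them to skip inputs in later tasks.
\item A task that still needs many samples must discover many new failures. Only a few such tasks can be recorded before none is left.
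\end{itemize}
Training records expensive tasks until every task is cheap.

\section{ABSTRACT MODEL}
\subsection{State and Input Space Partitioning}
Let $\ell$ be the least positive integer with $4L^2(m\ell+3)2^{-\ell}\le\rho$, and set
\[
\delta=2^{-\ell},\quad N=\delta^{-n},\quad \lambda=m\ell,\quad \alpha=4L^2\delta .
\]
Then $(\lambda+3)\alpha\le\rho$ and $1/\delta=\tilde O(1/\rho)$.

Partition $\X$, $\U$, and $[0,1)^p$ into half-open cubes of side $\delta$. Let $\mathbb X$ be the set of the $N$ state cells, and let $x_q$ be the center of $q\in\mathbb X$. We identify a set of cells with its union. Let $\mathbb U$ and $\mathbb V$ be the sets of centers of the other two partitions.

For $u\in\mathbb U$, let $\hat g(q,u)\in\mathbb V$ be the center of the cube containing $g(x_q,u)$. If $x\in q$ and $\|u'-u\|\le\delta/2$, then $\|g(x,u')-\hat g(q,u)\|\le L\delta$. Hence
\begin{equation}\label{eq:disc}
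\|f(x,g(x,u'))-f(x_q,\hat g(q,u))\|\le\alpha .
\end{equation}
For $Y\subseteq\mathbb X$ and $-1\le i\le\lambda$, define
\[
\G_i(q,Y)=\{v\in\mathbb V: f(x_q,v)\oplus\D\oplus\B_{(i+2)\alpha}\subseteq Y\}.
\]
These sets do not depend on $g$. They grow with $Y$ and shrink as $i$ increases.

\subsection{Ordering the Inputs}
Let $r=O(N\ell)$ be the least even integer with
\begin{equation}\label{eq:r}
2^{r}\ge 16(\lambda+1)(N+2)^{2N}/\rho .
\end{equation}
Identify $\mathbb X\times\mathbb U$ with the field of $2^{(n+m)\ell}$ elements. A \emph{seed} is a polynomial of degree less than $r$ over this field, and takes $O(N\ell^2)$ bits. Read the first $\lambda$ bits of its value at $(q,u)$ as an integer $z$. The \emph{layer} of $(q,u)$ is the least $i\ge0$ with $z<2^i$. For a uniformly random seed, the layers are $r$-wise independent and
\[
\Pr(\text{layer}\le i)=2^{i-\lambda},\qquad 0\le i\le\lambda .
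\]

At each cell $q$, order the inputs by increasing layer. Within a layer, use a fixed depth-first order of the dyadic tree of $\U$. The symbol $\bot$, meaning that no input was found, comes last.

A dyadic cube $I\subseteq\U$ has \emph{size} $j$ if its side is $j\delta$. Fix a power of two $1\le J\le1/\delta$. A \emph{node} is a triple $(q,i,I)$ in which $I$ has size at most $J$ and contains an input of layer $i$ at $q$. The inputs of the node are all such inputs in $I$. They are consecutive in the order.

\subsection{Estimates and Candidate Values}
For $I$ of size $j$ with center $u_I$, an estimate $\tilde g(q,I)\in\mathbb V$ is \emph{valid} if it is within $j\delta$ of $g(x_q,u_I)$. We obtain it by averaging $c_j$ samples and rounding each coordinate to the grid, where
\[
c_j=1\ \ (\nu=0),\qquad c_j=\lceil C\ell(j\delta)^{-2}\rceil\ \ (\nu=2).
\]
Exact samples always give valid estimates. With noise, an estimate is invalid with probability at most $2p\,e^{-C\ell/8}$. There are at most $2\delta^{-(n+m)}$ estimates, so for large $C$ all are valid with probability at least $1-\rho/2$.

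Within a task, an estimate is taken when first needed and is then reused. In the analysis we regard all estimates as drawn in advance.

A \emph{coarse table} holds one element of $\mathbb V$ for each dyadic cube of side $J\delta$ in $\X\times\U$. It is valid if each entry is within $J\delta$ of the value of $g$ at the center. If $J=1/\delta$, it has one entry, and any entry is valid.

For $I$ of size $j<J$, let $\C(q,I)$ be the set of points of $\mathbb V$ within $4Lj\delta$ of the estimate for the parent of $I$. For $j=J$, use the coarse entry of the cube containing $q\times I$ in place of that estimate. When the table and the estimates are valid, the inequality $\delta/2+Lj\delta+2j\delta\le4Lj\delta$ gives
\begin{equation}\label{eq:cand}\hat g(q,u)\in\C(q,I)\qquad\text{for all }u\in I\cap\mathbb U .
\end{equation}
Fix one $u\in I\cap\mathbb U$, and let $\C^*(q,I)$ consist of the points of $\mathbb V$ within $8Lj\delta$ of $\hat g(q,u)$. This set does not depend on the estimates. By~\eqref{eq:cand},
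\begin{equation}\label{eq:star}
\C(q,I)\subseteq\C^*(q,I),\qquad|\C^*(q,I)|\le(17Lj)^p .
\end{equation}

\section{THE SELECTION ALGORITHM}
\subsection{Backtracking for Safety and Liveness}
Algorithm~\ref{alg:sel} accesses $g$ only through a subroutine $\FIND(q,Y)$, which returns an input or $\bot$. Lines 1--3 form the safety phase, and lines 4--6 form the liveness phase. The sequences $Y_t$ and $R_t$ are extended as constants after they stabilize.

\begin{algorithm}
\caption{$\SEL$}\label{alg:sel}
{\small
\begin{algorithmic}[1]
\STATE $Y_0=\{q\in\mathbb X:q\cap\mathcal O=\emptyset\}$
\STATE Iterate $Y_{t+1}=\{q\in Y_t:\FIND(q,Y_t)\ne\bot\}$ until $Y_{t+1}=Y_t$
\STATE Call the result $\mathbb X_\safe$, and let $\Gamma(q)$ be the last answer at $q\in\mathbb X_\safe$
\STATE $R_0=\{q\in\mathbb X_\safe:q\subseteq\X_\goal\}$
\STATE Iterate $R_{t+1}=R_t\cup\{q\in\mathbb X_\safe\setminus R_t:\FIND(q,R_t)\ne\bot\}$ until $R_{t+1}=R_t$
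\STATE For each $q$ added in line 5, replace $\Gamma(q)$ by the input found there
\STATE \textbf{Return} $\X_\init=R_H$ and $\Psi(x)=\Gamma(q)$ for $x\in q\in\mathbb X_\safe$, with $\Psi$ arbitrary elsewhere
\end{algorithmic}}
\end{algorithm}

A \emph{run} is one execution of $\SEL$. Its \emph{record} lists the cells that meet $\mathcal O$ and the cells contained in $\X_\goal$. It also lists the phase, round, cell, and answer of every call whose answer differs from the previous one for that cell and phase. The first answer is compared with $\bot$. Replaying Algorithm~\ref{alg:sel} from a record recovers every call and every answer of the run, without access to $g$.

\subsection{Finding an Input using Solved Tasks}
The memory consists of a seed, a coarse table, and a list of records. For each node, define the \emph{excluded values}
\begin{equation}\label{eq:excl}
\E(q,i,I)=\bigcup_{Y'}\G_i(q,Y').
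\end{equation}
The union is over all replayed calls $\FIND(q,Y')$ whose answer comes after every input of the node.

The call $\FIND(q,Y)$ goes through the layers $i=0,\dots,\lambda$. In each layer it applies Algorithm~\ref{alg:visit} to the cubes of size $J$ in order. If no input is returned, it answers $\bot$.

\begin{algorithm}
\caption{$\VISIT(q,Y,i,I)$}\label{alg:visit}
{\small
\begin{algorithmic}[1]
\IF{$(q,i,I)$ is a node and $\G_i(q,Y)\cap\C(q,I)\not\subseteq\E(q,i,I)$}
\STATE \emph{Open} the node: obtain the estimate $\tilde g(q,I)$
\IF{$I$ has size greater than $1$}
\STATE Apply $\VISIT$ to the children of $I$ in order
\ELSIF{some $v\in\G_i(q,Y)$ has $\|v-\tilde g(q,I)\|\le2\delta$}
\STATE End $\FIND$ with the answer $u_I$
\ENDIF
\ENDIF
\end{algorithmic}}
\end{algorithm}

Call a run \emph{valid} if its coarse table and estimates are valid, and every record in its memory comes from an earlier valid run with the same seed.

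\begin{lemma}\label{lem:find}
Every call $\FIND(q,Y)$ of a valid run has the following properties.
\begin{itemize}
\item[(F1)] If it returns $u$ in layer $i$, then $\hat g(q,u)\in\G_{i-1}(q,Y)$.
\item[(F2)] If $u$ is in layer $i$ and precedes the answer, then $\hat g(q,u)\notin\G_i(q,Y)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (F1), the value $v$ in line 5 of $\VISIT$ is within $7\delta/2$ of $\hat g(q,u)$. Their images under $f(x_q,\cdot)$ thus differ by at most $\alpha$.

For (F2), use induction over the runs. By (F2) for the recorded runs, $\hat g(q,u)\notin\E(q,i,I)$ whenever $u$ is an input of the node $(q,i,I)$. Suppose $u$ is in layer $i$ and $v=\hat g(q,u)\in\G_i(q,Y)$. By~\eqref{eq:cand}, the value $v$ makes every node containing $u$ pass line 1. It also passes line 5, because it is within $3\delta/2$ of the estimate at $u$. So the search ends at $u$ or earlier.
\end{proof}

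\section{THEORETICAL GUARANTEES}
We first show that valid runs are correct. We then bound memory and samples, and finally state the lower bounds.

\subsection{Safety and Liveness Guarantee}
\begin{lemma}\label{lem:correct}
Every valid run returns a solution.
\end{lemma}
\begin{proof}
If $\FIND(q,Y)$ returns $u$, then (F1) and~\eqref{eq:disc} give $f(x,g(x,u))\oplus\D\subseteq Y$ for all $x\in q$. Since $R_t\subseteq\mathbb X_\safe$, the set $\mathbb X_\safe$ is invariant under $\Psi$, and it avoids $\mathcal O$. Every state of $R_{t+1}\setminus R_t$ moves into $R_t$. Both specifications therefore hold from $R_H$.

Next, suppose that some $x\in q$ and $u'\in\U$ satisfy
\begin{equation}\label{eq:robust}
f(x,g(x,u'))\oplus\D\oplus\B_\rho\subseteq Y .
\end{equation}
By~\eqref{eq:disc} and $\rho\ge(\lambda+3)\alpha$, a nearest grid input $u$ has $\hat g(q,u)\in\G_\lambda(q,Y)$. By (F2), $\FIND(q,Y)\ne\bot$.

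Take a $\rho$-winning state and its controller. Let $\Omega$ be the set of all states that occur under disturbances in $\D\oplus\B_\rho$. The cells meeting $\Omega$ lie in $Y_0$, since $\delta\le\rho$. If they all lie in $Y_t$, the controller's inputs satisfy~\eqref{eq:robust} with $Y=Y_t$, so they lie in $Y_{t+1}$. Hence they lie in $\mathbb X_\safe$.

Let $\Omega_t\subseteq\Omega$ consist of the last states of those histories from which the controller forces $x\oplus\B_\rho\subseteq\X_\goal$ now or within $t$ further steps. The cells meeting $\Omega_0$ lie in $R_0$. By induction using~\eqref{eq:robust}, the cells meeting $\Omega_t$ lie in $R_t$. The initial state belongs to $\Omega_H$, and hence to $\X_\init$.
\end{proof}

\subsection{Memory and Sample Guarantee}
In the safety phase, a cell could use up its inputs one after another as $Y_t$ shrinks. The layers prevent this. Their margins are arranged so that the set in (F1) for one layer lies inside the set in (F2) for every earlier layer.

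\begin{lemma}\label{lem:short}
Fix $g$. With probability at least $1-\rho/2$ over the seed, the following holds for all valid runs simultaneously. The run returns at most $P=32r(\lambda+1)+N$ distinct pairs $(q,u)$, and its record takes $O(N\ell^3)$ bits.
\end{lemma}
\begin{proof}
Fix a layer $i$. For each $q$, let $t(q)$ be the first safety round whose answer at $q$ is in layer $i$, if there is one. Put
\[
Z=\{(q,u):t(q)\text{ exists},\ \hat g(q,u)\in\G_{i-1}(q,Y_{t(q)})\}.
\]
By (F2), $Z$ has no element in a layer below $i$. Since $Y_t$ decreases, (F1) shows that $Z$ contains every layer-$i$ pair returned in the safety phase.

The chain $Y_0\supseteq\dots\supseteq Y_N$ has at most $(N+2)^N$ possible values, and so does the function $t(\cdot)$. Thus $Z$ belongs to a family of at most $(N+2)^{2N}$ sets. This family does not depend on the seed, the task, the memory, or the estimates.

We use the following inequality~\cite{br}. If $r\ge4$ is even and $A$ is a sum of $r$-wise independent $[0,1]$-valued variables, then for $a>0$,
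\[
\Pr(|A-\mathbb EA|\ge a)\le8\big((r\,\mathbb EA+r^2)/a^2\big)^{r/2}.
\]
Fix a set $Z$ in the family, and let $\mu$ be its expected number of elements in layers below $i$.
\begin{itemize}
\item If $\mu\ge8r$, it has no such element with probability at most $8(9/64)^{r/2}\le8\cdot2^{-r}$.
\item If $\mu<8r$, its expected number of elements in layers up to $i$ is below $16r$. Indeed, this number is $2\mu$ for $i\ge1$, and at most $N\le r$ for $i=0$. It has $32r$ or more such elements with probability at most $8(17/256)^{r/2}\le8\cdot2^{-r}$.
\end{itemize}
Take a union bound over $Z$ and $i$, and use~\eqref{eq:r}. Except with probability $\rho/2$, each layer contributes at most $32r$ returned pairs to the safety phase. The liveness phase returns at most one input per cell. This proves the bound $P$.

Within a run, the tests in lines 1 and 5 of $\VISIT$ are monotone in $Y$. Safety answers at a cell therefore only move forward in the order. So the record has at most $P+N$ entries, of $O(\ell)$ bits each, besides $2N$ bits for the task.
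\end{proof}

Call a node \emph{refuted} in a run if it is opened during a call whose answer comes after all of its inputs. The \emph{waste} of the run is the sum of $c_j$ over its distinct refuted nodes, where $j$ is the size of the node's cube. Any other opened node contains a returned pair, and each pair lies in at most $\ell+1$ nodes. Under the conclusion of Lemma~\ref{lem:short}, a valid run therefore satisfies
\begin{equation}\label{eq:cost}
\text{samples}\le P(\ell+1)c_1+\text{waste}.
\end{equation}

\begin{lemma}\label{lem:potential}
Start with no records, and repeatedly add the record of a valid run made with the current memory. The total waste of the recorded runs is at most
\begin{align*}
\bar\Phi&=N(\lambda+1)\sum_{j=1,2,4,\dots,J}(j\delta)^{-m}(17Lj)^p\,c_j\\
&=O\big(\ell^3\,\delta^{-(n+m+\nu)}J^{(p-m-\nu)_+}\big).
\end{align*}
\end{lemma}
\begin{proof}
Consider the potential
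\[
\Phi=\sum_{\text{nodes }(q,i,I)}c_j\,\big|\C^*(q,I)\setminus\E(q,i,I)\big| .
\]
By~\eqref{eq:star}, it starts at no more than $\bar\Phi$. The excluded sets only grow.

Suppose a node is refuted in a call $\FIND(q,Y)$. Because it was opened, some $v\in\G_i(q,Y)\cap\C(q,I)$ was not yet excluded. This value lies in $\C^*(q,I)$ by~\eqref{eq:star}. By~\eqref{eq:excl}, it becomes excluded when the run is recorded. Recording a run thus lowers $\Phi$ by at least its waste, and $\Phi$ is never negative.
\end{proof}

The exponent of $J$ explains the condition $p\le m+\nu$. A node of size $j$ may be refuted about $j^p$ times. However, such nodes are $j^m$ times fewer, and $j^\nu$ times cheaper, than those of size one.

\begin{theorem}\label{thm:upper}
Let $1\le K\le\rho^{-m}$ be an integer, and put
\[
\kappa=\max\Big\{1,\ \frac{n+p-\nu}{n+m}\Big\}<2 .
\]
For every $f$ and $\D$ there is a meta-learner with
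\begin{equation}\label{eq:upper}
S=\tilde O(K\rho^{-n}),\qquad T=\tilde O\big(\rho^{-(n+\nu)}(\rho^{-m}/K)^{\kappa}\big).
\end{equation}
It uses no shared random bits. It solves each task with probability at least $1-\rho$, and with certainty if samples are exact. The bounds do not depend on $H$.

If $p\le m+\nu$, then $T=\tilde O(\rho^{-(n+m+\nu)}/K)$, and the memory consists of a seed and fewer than $K$ records.
\end{theorem}
\begin{proof}
If $p\le m+\nu$, take $J=1/\delta$, so that no coarse table needs to be stored. Otherwise let $J$ be the least power of two with $J^{n+m}\ge\delta^{-m}/K$. The table then has at most $KN$ entries, and $J\le2(\delta^{-m}/K)^{1/(n+m)}$.

$\TRAIN$ picks a valid coarse table and a seed satisfying the conclusion of Lemma~\ref{lem:short}. It then repeats the following step: \emph{if some task and some valid choice of estimates give a run with waste above $\bar\Phi/K$, record that run.} Each search is finite. Indeed, the calls depend on the task only through $2N$ bits, and the estimates lie in $\mathbb V$. By Lemma~\ref{lem:potential}, training stops with fewer than $K$ records. The memory takes $O(KN\ell^3)$ bits.

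After training, every valid run on every task has waste at most $\bar\Phi/K$. Let $\SEL$ abort if it would exceed
\[
T=P(\ell+1)c_1+\bar\Phi/K
\]
samples. By~\eqref{eq:cost}, no valid run aborts. By Lemma~\ref{lem:correct}, $\SEL$ returns a solution whenever its estimates are valid.

The first term of $T$ is $\tilde O(\delta^{-(n+\nu)})$. By the choice of $J$, the second is $\tilde O(\delta^{-(n+\nu)}(\delta^{-m}/K)^\kappa)$. Since $1/\delta=\tilde O(1/\rho)$ and $K\le\rho^{-m}$, this gives~\eqref{eq:upper}.
\end{proof}

For any dimensions, take $K$ of order $\rho^{-m\kappa/(1+\kappa)}$. Then $S$ is below the size $\rho^{-(n+m)}$ of a table of $g$, and $T$ is below the cost $\rho^{-(n+m+\nu)}$ of estimating that table. Both savings are by a factor of at least $\rho^{-m/3}$.

\subsection{Optimality Guarantee}
The next three results concern the system
\begin{equation}\label{eq:hard}
f(x,v)=(v,\tfrac12,\dots,\tfrac12),\quad\D=\{0\},\quad 2\le p\le n,
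\end{equation}
with $g$ being $1$-Lipschitz. They hold even for tasks with $H=1$ and no obstacles. Their proofs are in the appendix. Put $d=\min\{m,p-1\}$.

\begin{theorem}\label{thm:lower}
Consider any $(S,T)$ meta-learner for~\eqref{eq:hard} with $S\le K\rho^{-n}$, where $K\ge1$.
\begin{itemize}
\item[(a)] If $K\le c\rho^{-d}$, then
\[
T\ge\frac{c\,\rho^{-(n+m+\nu)}}{K\log^{\nu}(1/\rho)} .
\]
\item[(b)] Let $p\le m$ and $\eta>0$. If $K\le\rho^{-p+\eta}$ and $\rho$ is small enough in terms of $\eta$, then $T\ge\rho^{-(n+m+\nu)+\eta}/K$.
\end{itemize}
\end{theorem}

The same trade-off cannot be achieved by storing data and using only its values.

\begin{proposition}\label{prop:list}
Suppose $\SEL$ receives a list of at most $c\rho^{-(n+m)}$ exact samples. Suppose it must solve each task, with probability at least $2/3$, for every $1$-Lipschitz $g$ that agrees with the list. Then there is a $g$ for which every such list leaves $T\ge c\rho^{-(n+m+\nu)}$.
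\end{proposition}

Replaying records saves samples but takes time. Under a standard conjecture, a large runtime is unavoidable.

\begin{proposition}\label{prop:omv}
Assume the online matrix-vector conjecture of~\cite{omv}, and let $\eta>0$. No meta-learner for~\eqref{eq:hard} trains in time polynomial in $1/\rho$ and then lists $\X_\init$ as grid cells in time $O(\rho^{-(n+d)+\eta})$. This holds even for exact samples and goals given as lists of boxes.
\end{proposition}

Combining the two theorems answers Problem~\ref{prob:main} in the following range.

\begin{corollary}\label{cor:law}
Let $2\le p\le m+\nu$ and $S=\rho^{-(n+\sigma)}$, with $\sigma$ fixed. The least $T$ in Problem~\ref{prob:main} is
\[
T=\begin{cases}\rho^{-(n+m+\nu-\sigma)+o(1)},&0<\sigma<\min\{m,p\},\\ 0,&\sigma>\min\{m,p\}.\end{cases}
\]
For $0<\sigma<d$, the upper and lower bounds agree up to logarithmic factors.
\end{corollary}
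\begin{proof}
For the first case, apply Theorem~\ref{thm:upper} with $K$ equal to $\rho^{-\sigma}$ divided by a suitable power of $\log(1/\rho)$. Apply Theorem~\ref{thm:lower} with $K=\rho^{-\sigma}$. Use part (a) if $\sigma<d$, and otherwise part (b) with $\eta$ arbitrarily small.

For the second case, store for each cell $q$ every value of $\hat g(q,\cdot)$, together with one input attaining it. This takes $\tilde O(\rho^{-(n+\min\{m,p\})})$ bits. Let $\FIND(q,Y)$ return a stored input whose value lies in $\G_{-1}(q,Y)$, if there is one. The proof of Lemma~\ref{lem:correct} then applies.
\end{proof}

For $p>m+\nu$, Theorems~\ref{thm:upper} and~\ref{thm:lower} both hold but do not match. We leave the exact exponent in that case open.

\section{TRANSFER ALONG A SEQUENCE OF TASKS}
The training in Theorem~\ref{thm:upper} knows $g$ and searches through exponentially many tasks. Both requirements can be dropped if a few expensive tasks are tolerated.

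\begin{theorem}\label{thm:stream}
Fix $a>0$, and let $K$ be as in Theorem~\ref{thm:upper}. There is a learner that accesses $g$ only through samples and has the following guarantee, with $S,T$ as in~\eqref{eq:upper}. On any adaptively chosen sequence of $Q\le\rho^{-a}$ tasks, with probability at least $1-\rho$:
\begin{itemize}
\item it solves every task and keeps at most $S$ bits between tasks;
\item after an initialization, fewer than $K$ tasks take more than $T$ samples;
\item it takes $O((Q+K)T)$ samples in total, including the initialization.
\end{itemize}
Its time per task is polynomial in $1/\rho$, provided that membership in $\G_i(q,Y)$ and the cell tests in Algorithm~\ref{alg:sel} can be decided in polynomial time.
\end{theorem}
\begin{proof}
Draw the seed at random, and estimate each entry of the coarse table with $c_J$ samples. This takes at most $\bar\Phi$ samples. Run $\SEL$ on each task without aborting, and record the run exactly when its waste exceeds $\bar\Phi/K$.

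Increase the constant in $c_j$ according to $a$. The table and all estimates in the sequence are then valid with probability at least $1-\rho/2$. Lemma~\ref{lem:short} covers all valid runs at once, so the adaptive choice of tasks does not affect it.

Lemmas~\ref{lem:correct}--\ref{lem:potential} and~\eqref{eq:cost} give the first two claims. The recorded runs waste at most $\bar\Phi\le KT$ samples together, which gives the third. Finally, each run and each replay involves polynomially many calls, nodes, and grid values.
\end{proof}

\section*{APPENDIX}
We build a family of systems with hidden useful inputs, and then prove Theorem~\ref{thm:lower} and Propositions~\ref{prop:list} and~\ref{prop:omv}.

\subsection*{A. Systems with Hidden Inputs}
Put $s=8\rho$. Choose $N_0=\Theta(\rho^{-n})$ states $x_a\in[1/16,1/8]^n$ at mutual distance at least $2s$.

A \emph{$(K_0,B)$-frame} consists of a $\frac12$-Lipschitz map $\psi:\U\to[1/4,3/4]^p$, a nonzero vector $\mathbf e\in\{0,1\}^p$, and inputs $u_{k,i}$ at mutual distance at least $2s$. Here $1\le k\le K_0$ is called the \emph{group}, and $1\le i\le B$. We require that each set
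\[
G_k=\bigcup_{i}\big(\psi(u_{k,i})+\tfrac s2\mathbf e\big)\oplus\B_{s/4}
\]
be disjoint from $\psi(\U)$. It must also be disjoint from the segment $\psi(u)+[0,s/2]\mathbf e$ whenever $\|u-u_{k',i}\|<s$ for some $k'\ne k$ and some $i$.

A \emph{site} is a pair $z=(x_a,u_{k,i})$. For a set $\mathcal A$ of \emph{active} sites, define
\[
g_{\mathcal A}(x,u)=\psi(u)+\frac12\sum_{z\in\mathcal A}\big(s-\|(x,u)-z\|\big)_+\,\mathbf e .
\]
The open balls of radius $s$ about the sites are disjoint, so $g_{\mathcal A}$ is $1$-Lipschitz.

Task $k$ has no obstacles, horizon $H=1$, and goal $G_k\times[0,1)^{n-p}$. For small $\rho$, no $x_a$ lies in this goal. Moreover, all trajectories from $x_a$ with disturbances in $\B_\rho$ stay more than $\rho$ from the boundary of $\X$.

If $(x_a,u_{k,i})$ is active, the input $u_{k,i}$ shows that $x_a$ is $\rho$-winning, because $s/4=2\rho$. Conversely, the frame conditions allow $g_{\mathcal A}(x_a,u)\in G_k$ only within the ball of an active site of group $k$. Every solution of task $k$ therefore satisfies:
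\begin{itemize}
\item[($*$)] $x_a\in\X_\init$ if and only if some site $(x_a,u_{k,i})$ is active. In that case, $\|\Psi(x_a)-u_{k,i}\|<s$ for one such site.
\end{itemize}
The same reasoning applies when the goal is formed from a union of the sets $G_k$.

\noindent\textbf{Flat frame.} Take a lattice of spacing $4s$ in $\U$, with $M=\lfloor1/(4s)\rfloor$ points per axis. A \emph{column} is the set of lattice points with given first $d$ coordinates. For $K_0\le M^d$, form $K_0$ groups of $\lfloor M^d/K_0\rfloor$ columns each. Then
\begin{equation}\label{eq:flat}
B\ge M^m/(2K_0).
\end{equation}
Let $\mathbf e$ be the last coordinate vector of $\mathbb R^p$, and let
\[
\psi(u)=\big(\tfrac14+\tfrac{u_1}2,\dots,\tfrac14+\tfrac{u_d}2,\tfrac12,\dots,\tfrac12\big).
\]
Since $d<p$, the last coordinate separates $G_k$ from $\psi(\U)$. If $u$ is within $s$ of another group, the first $d$ coordinates of $\psi(u)$ are at distance at least $3s/2$ from those of every $\psi(u_{k,i})$. Both frame conditions follow.

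\noindent\textbf{Tree frame.} Let $2\le p\le m$. To obtain more groups, we collapse a cube onto a tree, in the manner of~\cite{kaufman}.

Fix an integer $b\ge2$, and cut $[0,1]^p$ into $b^p$ equal cubes. The \emph{core} of each is the concentric closed cube of half the side. Join the origin to the lowest corner of each core by a path. The path follows grid edges to the lowest corner of the surrounding cube, and then follows the diagonal. Its length is at most $p$. Since $p\ge2$, it misses the interior of every core. Parametrize it by $[0,1]$ at constant speed.

Let $\psi_0=0$, and define $\psi_{h+1}:[0,1]^p\to[0,1]^p$ as follows. At a point $u$ of a grid cube outside its core, take the point of that cube's path whose parameter is $4b$ times the distance from $u$ to the cube's boundary. On the core, use a copy of $\psi_h$, with domain and range both rescaled to the core.

By induction, $\psi_h$ vanishes on the boundary of $[0,1]^p$, so these pieces agree where they meet. Each piece is $4bp$-Lipschitz, and hence so is $\psi_h$. The $K_0=b^{ph}$ cores $Q_k$ of generation $h$ are disjoint and have side $(2b)^{-h}$. The map $\psi_h$ sends each $Q_k$ to its own lowest corner, and its image misses all their interiors.

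Put $\mathbf e=(1,\dots,1)$ and
\[
\psi(u)=\tfrac14\mathbf e+\psi_h(u_1,\dots,u_p)/(8bp).
\]
Assume that
\begin{equation}\label{eq:room}
(2b)^{-h}\ge8bps .
\end{equation}
Let group $k$ be a lattice of spacing $2s$ whose balls of radius $s$ lie in $Q_k\times[0,1)^{m-p}$. We can take
\begin{equation}\label{eq:tree}
B\ge c\,(2b)^{-ph}\rho^{-m}.
\end{equation}
By~\eqref{eq:room}, the cube $\frac14\mathbf e+Q_k/(8bp)$ has side at least $s$. Its interior contains $G_k$ and misses $\psi(\U)$. The segments belonging to any other group lie in that group's own cube. Both frame conditions follow.

\subsection*{B. Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Take a frame with $K_0\ge K$ and $B\ge2$. For each pair $(a,k)$, activate exactly one site $(x_a,u_{k,\iota(a,k)})$. The table $\iota$ is uniform among its $B^{N_0K_0}$ possible values. By ($*$), any solution of task $k$ determines $\iota(\cdot,k)$. We use the learner to encode $\iota$.

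\emph{Step 1: Representing samples.} Give each site two streams of vectors, $\xi^0$ and $\xi^1$. Within $\xi^\chi$, the entries are independent Gaussians with mean $\chi s\mathbf e/2$ and identity covariance. For exact samples, they equal this mean. Each run reads, from the beginning, $\xi^1$ at active sites and $\xi^0$ at inactive sites.

Consider a sample $(x,u)$ at distance $(1-\beta)s$ from a site, with $0<\beta\le1$. Let $\xi$ be the next entry read there. We answer with
\[
\psi(u)+\beta\xi+\sqrt{1-\beta^2}\,\zeta ,
\]
where $\zeta$ is fresh standard Gaussian noise, or zero for exact samples. Away from all sites, we answer with $\psi(u)+\zeta$. Each run then has the correct distribution.

Put $\theta=1/\log_2B$. Let $\tau=\lfloor\theta^2/(ps^2)\rfloor$ for noisy samples, and $\tau=0$ for exact ones. By Pinsker's inequality, the laws of the first $\tau$ entries of the two streams are at total variation distance at most $s\sqrt{p\tau}/4\le\theta$. Couple the streams so that these entries agree with probability at least $1-\theta$. Call a site \emph{exposed} if they disagree.

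Let $\omega$ collect both streams at all sites, the additional noise, and the learner's random bits. It is independent of $\iota$.

\emph{Step 2: Fixing the randomness.} Train once, and run $\SEL$ on each of the $K_0$ tasks. The expected fraction of failures is at most $1/3$. So at least half of the tasks are solved with probability at least $1/3$.

By Markov's inequality, more than $6\theta N_0K_0$ active sites are exposed with probability at most $1/6$. Hence we can fix $\omega$ so that, for at least one sixth of all tables, half of the tasks are solved and at most $6\theta N_0K_0$ active sites are exposed.

\emph{Step 3: Encoding.} Put $K_1=\lceil K_0/2\rceil$ and $n_0=N_0K_1$. Describe each of these tables by:
\begin{enumerate}
\item the memory, which has at most $2^S$ values;
\item a set $\mathcal K$ of $K_1$ solved tasks, which has at most $2^{K_0}$ values;
\item the entries $\iota(\cdot,k)$ for $k\notin\mathcal K$, which have $B^{N_0K_0-n_0}$ values;
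\item the exposed active sites, which have at most $2^{N_0K_0}B^{6\theta N_0K_0}=2^{7N_0K_0}$ values;
\item the answers to the questions asked by the following decoder.
\end{enumerate}

The decoder simulates the runs for $k\in\mathcal K$ in order. For the first $\tau$ samples of a run at a site, it reads $\xi^1$ if the site is listed in item 4, and $\xi^0$ otherwise. This is correct because the streams agree at unexposed sites.

When a run samples a site for the $(\tau+1)$-th time, the decoder asks whether the site is active, unless item 3 or an earlier answer already tells it. It then continues with the correct stream. The simulated solutions reveal $\iota(\cdot,k)$ for all $k\in\mathcal K$. So the description determines the table.

The decoder asks at most $Q_0=\lfloor K_1T/(\tau+1)\rfloor$ questions, and at most $n_0$ answers are positive. After padding with negative answers, the number of possible answer sequences is at most
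\[
\sum_{i\le n_0}\binom{Q_0}{i}\le\big(e(1+Q_0/n_0)\big)^{n_0}.
\]
Comparing the number of tables with the number of descriptions gives
\[
B^{n_0}\le6\cdot2^{S+K_0+7N_0K_0}\Big(e\Big(1+\frac{T}{(\tau+1)N_0}\Big)\Big)^{n_0}.
\]
Since $S\le K_0\rho^{-n}=O(n_0)$, taking $n_0$-th roots yields
\[
B\le C_0\Big(1+\frac{T}{(\tau+1)N_0}\Big),
\]
where $C_0$ depends only on $n$. Also $\log B=O(\log(1/\rho))$. Thus, whenever $B\ge2C_0$,
\begin{equation}\label{eq:final}
T\ge\frac{(\tau+1)N_0B}{2C_0}\ge\frac{c\,\rho^{-(n+\nu)}B}{\log^\nu(1/\rho)} .
\end{equation}

\emph{Step 4: Choosing the frame.} For (a), use the flat frame with $K_0=\lceil K\rceil$. If the constant in $K\le c\rho^{-d}$ is small, then $K_0\le M^d$ and $B\ge2C_0$. Combining~\eqref{eq:flat} and~\eqref{eq:final} proves (a).

For (b), use the tree frame. Fix $b$ with $\log_b2\le\eta/(2p)$, and let $h\ge0$ be least with $b^{ph}\ge K$. Then
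\[
(2b)^{ph}\le(2b)^pK^{1+\log_b2}\le(2b)^pK\rho^{-\eta/2}.
\]
Since $K\le\rho^{-p+\eta}$, condition~\eqref{eq:room} holds for small $\rho$. By~\eqref{eq:tree}, $B\ge c_\eta\,\rho^{-m+\eta/2}/K$ for some $c_\eta>0$. This tends to infinity because $p\le m$. Now~\eqref{eq:final} proves (b), as the remaining factor $\rho^{-\eta/2}$ absorbs the constant and the logarithm.
\end{proof}

\subsection*{C. Proof of Proposition~\ref{prop:list}}
\begin{proof}
Use the flat frame with $K_0=1$, its single task, and $g=g_\emptyset$. There are $\Theta(\rho^{-(n+m)})$ sites. For small $c$, at least half of them have no listed sample in their open ball of radius $s$.

For such a site $z=(x_a,u_{1,i})$, both $g_\emptyset$ and $g_{\{z\}}$ agree with the list. By ($*$), the event $x_a\in\X_\init$ has probability at most $1/3$ under $g_\emptyset$, and at least $2/3$ under $g_{\{z\}}$.

Let $t_z$ be the expected number of samples in the ball of $z$ under $g_\emptyset$. With exact samples, the two runs agree until this ball is sampled, so $t_z\ge1/3$. With noise, the relative entropy of the first run with respect to the second is at most $t_zps^2/8$. Pinsker's inequality then gives $t_z\ge c\rho^{-2}$. Summing over the disjoint balls proves the claim.
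\end{proof}

\subsection*{D. Proof of Proposition~\ref{prop:omv}}
\begin{proof}
We use the following consequence of the conjecture, proved in~\cite{omv}. Fix $\gamma,\epsilon>0$, and let $n_1=\lfloor n_2^\gamma\rfloor$. No randomized algorithm can preprocess an $n_1\times n_2$ Boolean matrix in polynomial time, and then multiply it online by polynomially many vectors in amortized time $O((n_1n_2)^{1-\epsilon})$, with error probability at most $1/3$.

Use the flat frame with $K_0=M^d$, so that each $G_k$ is a single box. Given an $N_0\times K_0$ Boolean matrix, activate $(x_a,u_{k,1})$ exactly when entry $(a,k)$ is one. Evaluating $g_{\mathcal A}$ requires at most one matrix lookup.

Given a Boolean vector, form the goal from the boxes $G_k$ in its support. By ($*$), entry $a$ of the product is one exactly when $x_a\in\X_\init$. A coordinatewise majority over $O(\log(1/\rho))$ independently trained copies makes the error polynomially small.

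Since $N_0K_0=\Theta(\rho^{-(n+d)})$, a learner with the stated running time would contradict the cited result for $\gamma=n/d$, after padding the matrix with zeros.
\end{proof}

\end{document}
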